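# A Short Proof of the Convergence Rate of the Root Graphical Lasso Through a Feasible Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Frobenius rate $\sqrt{(p+s)\log p/n}$ that Avagyan, Alonso and Nogales obtained for the $k$-root graphical lasso. The assumptions are theirs: Gaussian data, eigenvalues bounded away from zero and infinity, at most $s$ non-zero entries in the root of the precision matrix, and an entrywise condition on the root of the sample covariance matrix. As in their proof, the rate tends to zero and the penalty is a sufficiently large multiple of $\sqrt{\log p/n}$. Two examples show that neither of these last two conditions can be omitted. The main step differentiates the log-determinant once, in one feasible direction, and uses no duality, Taylor remainder or localization. The proof covers every fixed real $k>0$.

*Keywords:* Graphical lasso, Precision matrix, Matrix root, Frobenius norm, Maximum determinant.

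## 1. Introduction

The graphical lasso (glasso) is a standard estimator of a large precision matrix $\Omega=\Sigma^{-1}$. Avagyan, Alonso and Nogales (2017), hereafter AAN, apply it to a $k$-th root of the sample covariance matrix $S$ and raise the output to the power $k$. For this *r-glasso* estimator and rational $k$, their Theorem 1 and its extension give

$$\|\widehat\Omega_{\text{r-glasso}}-\Omega\|_2=O_P(r_n),\qquad r_n=\sqrt{\frac{(p+s)\log p}{n}}, \tag{1}$$

in the Frobenius norm. Here $s$ bounds the number of non-zero entries of $\Omega^{1/k}$. The data are Gaussian, the eigenvalues of $\Omega$ are bounded away from zero and infinity, the penalty has order $\sqrt{\log p/n}$, and it is assumed that

$$\|\Sigma^{1/k}-S^{1/k}\|_\infty=O_P(\|\Sigma-S\|_\infty). \tag{2}$$

Two further conditions are imposed inside their proof: $r_n\to0$, in their display (A.5), and a large enough constant in the penalty, just before their (A.19). We regard both as part of the theorem, because (1) can fail if either is removed.

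Earlier proofs of such rates fall into two classes. The first compares values of the $\ell_1$-penalized likelihood. Rothman et al. (2008) expand the log-determinant, bound an integral of Kronecker products on a small sphere, and use convexity to confine the estimator to the enclosed ball. AAN follow this route and add a trace computation for integer powers, which they apply twice to reach rational ones. Non-asymptotic versions for the glasso are given by Janková and van de Geer (2018) and Rigollet and Hütter (2023).

The second class starts from the first-order conditions and pairs the error with a difference of gradients (Loh and Wainwright 2015; Sun et al. 2017). In both classes the quadratic lower bound is local, so large errors need a separate argument, and the $\ell_1$ penalty must be balanced against the noise. Related results compare two glasso solutions (Chen et al. 2024). In particular, Lyu et al. (2026, Lemma D.1) do so through first-order conditions and monotonicity, with a constant that grows with the dimension.

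In this paper we take the pairing from the second class, which is the closest earlier work, and apply it to the constrained problem that defines the estimator. That problem maximizes a determinant over a box (Banerjee et al. 2008). One feasible direction in the box bounds the pairing from above. This replaces the penalized likelihood and all $\ell_1$ estimates. The formula for a difference of inverses bounds the pairing from below for errors of every size. This replaces the expansion and the localization.

The other ideas are also borrowed. Comparing the estimator with a feasible point at or near the truth is familiar from Cai et al. (2011). The inequality used for matrix powers is classical (see Kittaneh 1985), and we include its proof. Our treatment of the penalty constant adapts an idea of Bellec and Tsybakov (2016).

Section 2 sets up the framework, and Section 3 discusses the penalty. Section 4 gives the two counterexamples, and Section 5 concludes. Appendix A contains the theorem and its complete proof, and can be read directly after Section 2.

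## 2. The *k*-root glasso framework

For a matrix $A$, we write $\|A\|_2$ for the Frobenius norm, $\|A\|_\infty$ for the largest absolute entry and $\|A\|_{\rm spec}$ for the spectral norm. Let $\langle A,B\rangle=\operatorname{trace}(A^TB)$. Given a set $U$ of index pairs, $A_U$ agrees with $A$ on $U$ and vanishes on the complement $\bar U$.

The rows of the $n\times p$ matrix $\mathbf X$ are independent $N_p(0,\Sigma)$ vectors, and $S=\mathbf X^T\mathbf X/n$. The root $k>0$ is fixed, while $p\ge2$, $s$, $\Sigma$ and the penalty $\xi_k>0$ may depend on $n$. Put $\tau_n=\sqrt{\log p/n}$. The estimator is

$$\widehat\Omega_{\text{r-glasso}}=\arg\min_{\Theta\succ0}\ \log\det\Theta\quad\text{subject to}\quad\|\Theta^{-1/k}-S^{1/k}\|_\infty\le\xi_k. \tag{3}$$

Substituting $W=\Theta^{-1/k}$ gives $\widehat\Omega_{\text{r-glasso}}=\widehat\Gamma^k$, where $\widehat W=\widehat\Gamma^{-1}$ maximizes $\log\det W$ over the positive definite members of the box

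$$\mathcal B=\{W=W^T:\ \|W-S^{1/k}\|_\infty\le\xi_k\}.$$

The maximum is attained, since the positive semidefinite part of $\mathcal B$ is compact and contains $S^{1/k}+\xi_kI\succ0$.

The data enter our argument only through the distance from the true root to the box,

$$d=\min_{W\in\mathcal B}\|\Sigma^{1/k}-W\|_2. \tag{4}$$

## 3. Penalty Parameter Selection

Steps 1 and 2 of the proof in Appendix A are deterministic. They bound the error by a constant multiple of $2\xi_k\sqrt s+d$ whenever this quantity is small. Thus a penalty of order $\tau_n$ only has to ensure that $d=O_P(r_n)$.

Under the assumptions of the theorem, $\delta=\|\Sigma^{1/k}-S^{1/k}\|_\infty$ is $O_P(\tau_n)$. AAN take a multiple of $\tau_n$ that dominates the off-diagonal entries of $\Sigma^{1/k}-S^{1/k}$ with probability tending to one. On that event only the diagonal contributes to (4), so $d\le\sqrt p\,\delta=O_P(r_n)$. With this choice granted, Steps 1 and 2 replace their whole proof.

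An $O_P$ bound does not by itself provide such a multiple, because its constant depends on the confidence level. Step 3 settles this point, which the original proof passes over. It shows that $P(\delta\le\xi_k)\ge1/2$ is enough. Bellec and Tsybakov (2016) used Gaussian concentration in the same way for penalized regression.

## 4. Counterexamples

This section shows that the two conditions taken from the proof of AAN cannot be dropped. It is not used in Appendix A.

### 4.1. Considered models

In both models $k=1$, so (2) holds trivially, and $p\to\infty$. We write $\widehat\Omega=\widehat W^{-1}$ for the estimator.

- *Model 1 (small penalty constant).* Let $\Omega=I$, $s=p$ and $\xi_1=\tau_n/2$, with $n\ge p^2$ chosen below. Here $r_n\to0$.
- *Model 2 (no condition on $r_n$).* Let $n=s=p^2$ and $\xi_1=c\tau_n$, for any fixed $c>0$. Let $\Omega=I+M/(8\sqrt p)$, where $M$ is symmetric with zero diagonal and $\|M\|_{\rm spec}\le4\sqrt p$. Its off-diagonal entries equal $3$ or $-1$, and the proportion equal to $3$ tends to $1/4$. The eigenvalues of $\Omega$ lie in $[1/2,3/2]$.

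To see that $M$ exists for large $p$, draw its entries above the diagonal independently, with probabilities $1/4$ and $3/4$. They are bounded and centered, with variance $\sigma^2=3$. A symmetric matrix with such entries has spectral norm $(2\sigma+o_P(1))\sqrt p$ (Füredi and Komlós 1981), and $2\sqrt3<4$.

### 4.2. Discussion of results

In Model 1, let $N$ count the pairs $i<j$ with $|S_{ij}|>\tau_n$. For fixed $p$ and $n\to\infty$, the variables $\sqrt nS_{ij}$, $i<j$, converge jointly to independent standard normals. Hence $N$ has a binomial limit, whose mean is $p^{3/2+o(1)}$. We may therefore choose $n=n(p)$ so large that $P(N\ge p^{5/4})\to1$.

Since $\widehat W\in\mathcal B$, we have $\|\widehat W-I\|_2\ge\sqrt N\,\tau_n/2$. As $r_n=\sqrt{2p}\,\tau_n$, this is not $O_P(r_n)$. But (1) would give $\|\widehat W\|_{\rm spec}=O_P(1)$, and then $\|\widehat W-I\|_2=\|\widehat W(I-\widehat\Omega)\|_2=O_P(r_n)$. So (1) fails.

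In Model 2, $r_n\sim\sqrt{\log p}$. Suppose that (1) holds. The off-diagonal entries of $\Omega$ have magnitude at least $1/(8\sqrt p)$. Hence $\widehat\Omega$ reproduces their signs with at most $64p\|\widehat\Omega-\Omega\|_2^2=O_P(p\log p)$ exceptions.

The gradient of $\log\det$ at $\widehat W$ is $\widehat\Omega$, so optimality forces $\widehat W_{ij}=S_{ij}+\xi_1\operatorname{sign}(\widehat\Omega_{ij})$ wherever $\widehat\Omega_{ij}\ne0$. For the vector of ones $\mathbf 1$ we have $E(\mathbf 1^TS\mathbf 1)\le2p$, and therefore

$$\mathbf 1^T\widehat W\mathbf 1=\mathbf 1^TS\mathbf 1-\left(\tfrac12+o_P(1)\right)\xi_1p^2=O_P(p)-\left(\tfrac c2+o_P(1)\right)p\sqrt{\log p}.$$

This contradicts $\widehat W\succ0$. So (1) fails for every $c$.

## 5. Conclusions

Under the assumptions used by AAN, the r-glasso rate follows from one directional derivative, the formula for a difference of inverses, and a scalar inequality applied to eigenvalues. Integer, rational and irrational roots are treated together, and Gaussian concentration justifies a fixed penalty constant. As in the original theorem, (2) is a hypothesis, and the sparsity is that of $\Omega^{1/k}$.

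## Appendix A. Analytical Results

We work in the Gaussian model of Section 2. For positive constants $\underline\alpha$ and $\bar\alpha$, the assumptions on $\Omega$ are:

A1: $\lambda_{\min}(\Omega)\ge\underline\alpha$,

A2: $\lambda_{\max}(\Omega)\le\bar\alpha$.

Put $\Gamma=\Omega^{1/k}$ and $Z=\{(i,j):\Gamma_{ij}\ne0\}$, and let $\operatorname{card}(Z)\le s$.

**Theorem 1.** *Fix a real $k>0$. Assume A1, A2, (2) and $r_n\to0$. There is a constant $C_0$ such that, for every penalty sequence with $\xi_k\asymp\tau_n$ and $\xi_k\ge C_0\tau_n$, the solution of (3) satisfies*

$$\|\widehat\Omega_{\text{r-glasso}}-\Omega\|_2=O_P\left(\sqrt{\frac{(p+s)\log p}{n}}\right).$$

**Proof of Theorem 1.** Write

$$\Delta=\widehat\Gamma-\Gamma,\qquad\beta=\bar\alpha^{1/k}\ge\|\Gamma\|_{\rm spec},\qquad\rho=2\xi_k\sqrt s+d.$$

*Step 1: the error of $\widehat\Gamma$.* Let $W_*$ attain the minimum in (4), and put $H=W_*-\widehat W$. Both matrices lie in $\mathcal B$, so $\|H_Z\|_2\le2\xi_k\sqrt s$.

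Since $\mathcal B$ is a box and $Z$ is symmetric, $\widehat W+tH_{\bar Z}\in\mathcal B$ for $0\le t\le1$. This matrix is positive definite for small $t$. By optimality, the derivative of its log-determinant at $t=0$ is not positive:

$$\langle\widehat\Gamma,H_{\bar Z}\rangle\le0.$$

Here $\widehat\Gamma$ may be replaced by $\Delta$, because $\Gamma$ vanishes on $\bar Z$. Now write the difference of inverses in two ways:

$$\Gamma^{-1}\Delta\widehat\Gamma^{-1}=\Gamma^{-1}-\widehat\Gamma^{-1}=(\Sigma^{1/k}-W_*)+H_Z+H_{\bar Z}.$$

Pair this identity with $\Delta$. Using $\|\widehat\Gamma\|_{\rm spec}\le\beta+\|\Delta\|_2$ on the left and the Cauchy–Schwarz inequality on the right, we obtain

$$\frac{\|\Delta\|_2^2}{\beta(\beta+\|\Delta\|_2)}\le\|\Gamma^{-1/2}\Delta\widehat\Gamma^{-1/2}\|_2^2=\langle\Delta,\Gamma^{-1}-\widehat\Gamma^{-1}\rangle\le\rho\|\Delta\|_2.$$

Thus $\|\Delta\|_2\le\beta^2\rho+\beta\rho\|\Delta\|_2$, and so

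$$\|\Delta\|_2\le2\beta^2\rho\le\beta\qquad\text{whenever }2\beta\rho\le1. \tag{A.1}$$

*Step 2: taking the power.* We use the following classical inequality.

**Lemma 1.** *Let $A$ and $B$ be symmetric, with eigenvalues in $[0,L]$ and $[l,L]$ respectively, where $l>0$. For real $q>0$,*

$$\|A^q-B^q\|_2\le K\|A-B\|_2,$$

*where $K=qL^{q-1}$ if $q\ge1$, and $K=l^{q-1}$ if $q<1$.*

**Proof of Lemma 1.** For $a\in[0,L]$ and $b\in[l,L]$ we have $|a^q-b^q|\le K|a-b|$. If $q\ge1$, this is the mean value theorem. If $q<1$, concavity makes the chord from $b$ to $a$ steepest at $a=0$. Take orthonormal eigenbases with $Au_i=a_iu_i$ and $Bv_j=b_jv_j$. Then

$$|u_i^T(A^q-B^q)v_j|=|a_i^q-b_j^q|\,|u_i^Tv_j|\le K\,|u_i^T(A-B)v_j|.$$

Square and sum over $i$ and $j$. ∎

Apply the lemma with $A=\widehat\Gamma$, $B=\Gamma$, $q=k$, $l=\underline\alpha^{1/k}$ and $L=2\beta$. By (A.1),

$$\|\widehat\Omega_{\text{r-glasso}}-\Omega\|_2\le2K\beta^2\rho\qquad\text{whenever }2\beta\rho\le1, \tag{A.2}$$

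where $K$ depends only on $k$, $\underline\alpha$ and $\bar\alpha$.

*Step 3: the penalty constant.* It remains to bound $d$. The matrix $G=\mathbf X\Sigma^{-1/2}$ has independent standard normal entries. Since $r_n\to0$, we have $p/n\to0$, and A1 bounds $\|\Sigma\|_{\rm spec}$. Three standard Gaussian facts therefore apply.

- (G1) $\|S-\Sigma\|_\infty=O_P(\tau_n)$ (Bickel and Levina 2008; apply a union bound to Lemma 1 of Rothman et al. 2008).
- (G2) With probability tending to one, the singular values of $G/\sqrt n$ lie in $[1/2,2]$ (Davidson and Szarek 2001, Theorem II.13).
- (G3) If $\mathcal A$ is closed and $P(G\in\mathcal A)\ge1/2$, the Frobenius distance from $G$ to $\mathcal A$ exceeds $t>0$ with probability at most $e^{-t^2/2}$ (Ledoux 2001).

By (2) and (G1), there is a constant $C_0$ such that the event $\|\Sigma^{1/k}-S^{1/k}\|_\infty\le C_0\tau_n$ has probability at least $1/2$ for all large $n$. View this event as a closed set $\mathcal A$ of values of $G$. Let $G+E$ be a point of $\mathcal A$ nearest to $G$, and let

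$$\widetilde S=\Sigma^{1/2}(G+E)^T(G+E)\Sigma^{1/2}/n$$

be the corresponding sample covariance matrix. By (G3), $\|E\|_2=O_P(1)$, so (G2) gives

$$\|\widetilde S-S\|_2\le\frac{\|\Sigma\|_{\rm spec}}{n}\left(2\|G\|_{\rm spec}\|E\|_2+\|E\|_2^2\right)=O_P(n^{-1/2}).$$

With probability tending to one, the eigenvalues of $S$ lie in $[1/(4\bar\alpha),4/\underline\alpha]$ and those of $\widetilde S$ lie in $[0,5/\underline\alpha]$. Since $G+E\in\mathcal A$ and $\xi_k\ge C_0\tau_n$, the matrix $S^{1/k}+(\Sigma^{1/k}-\widetilde S^{1/k})$ belongs to $\mathcal B$. Lemma 1 with $q=1/k$ then yields

$$d\le\|\widetilde S^{1/k}-S^{1/k}\|_2=O_P(n^{-1/2}).$$

Hence $\rho=O_P(r_n)$. As $r_n\to0$, the condition $2\beta\rho\le1$ holds with probability tending to one, and (A.2) proves the theorem. ∎
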